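# A Short Regret Analysis for Clustering of Bandits via Hedonic Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLUB-HG algorithm of Cheng, Pan and Maghsudi (2023) groups the users of a linear bandit through a hedonic game. We give a short proof of its regret bound that needs no characterization of equilibria, no elliptical potential lemma and no optimism. Under the published assumptions, we obtain the published inequality, with its constants and confidence level, for every sufficiently long horizon. We also obtain the published rate over the whole published range of horizons, under two conditions that the original proof relies on but the theorem omits. Without these conditions the finite-horizon statement is false, and we give a counterexample for each omission.

## 1. Introduction

In a contextual linear bandit, a learner repeatedly picks a vector from an offered set and observes a noisy linear payoff. When $n$ users share only $m$ distinct parameters, pooling their data should reduce the total regret from order $n\sqrt T$ to order $\sqrt{mnT}$. Online clustering of bandits seeks this gain without knowing the groups.

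Cheng, Pan and Maghsudi (2023), hereafter CPM, let the users form the groups by playing a hedonic game. Their main result, Theorem 3, asserts the pooled rate. Its proof characterizes the equilibria by pairwise distances, imports an eigenvalue bound from earlier work, and adapts the elliptical potential lemma to simultaneous updates.

We instead compare each Gram matrix with the second-moment matrix of the contexts. This one comparison identifies the clusters and also bounds the regret of each round. Our contributions are the following.

- We prove an explicit regret bound for CLUB-HG with its parameters unchanged (Theorem 1). The only outside results are three general inequalities, stated in Section 2.
- We deduce CPM's bound for all large $T$ with no added hypothesis. We deduce their rate for their explicit range of $T$ once two omitted conditions are restored (Corollary 1).
- We show that neither condition can simply be deleted (Theorem 2). **We therefore do not prove the printed finite-horizon statement word for word, because it is false.**

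### 1.1. Related Work

CPM's proof is the only earlier analysis of CLUB-HG that we know. The plan of first recovering the clusters and then bounding the pooled regret is due to Gentile et al. (2014). So is the idea of controlling the chosen action by a minimum over the offered ones. Their leading term contains $\lambda^{-1/2}$, where $\lambda$ is the least eigenvalue of the contexts' second-moment matrix. Keeping the whole matrix gives $\sqrt d$ instead.

Gentile et al. also impose a variance condition on the contexts, which CPM omit. Wang et al. (2023) relax it by using an effective eigenvalue. Li et al. (2025) point out that diverse offered actions need not give diverse chosen actions, and they add forced exploration.

Deriving regret directly from the growth of the Gram matrix is familiar from greedy algorithms (Kannan et al., 2018; Bastani et al., 2021). Oh et al. (2021) compare the second moments of chosen and offered actions. Ben Yahmed et al. (2026) analyze LinUCB on curved action sets without optimism or the elliptical potential.

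Our concentration arguments are standard. Lemma 2 uses the method of Ahlswede and Winter (2002); see also Tropp (2011). Lemma 3 combines a regularizer dominated by the Gram matrix (as in Jedra and Proutiere, 2020) with geometric epochs (Howard et al., 2021; Whitehouse et al., 2023). The game comes from Feldman et al. (2015).

## 2. Notation and Preliminaries

Write $\|x\|_M=(x^\top Mx)^{1/2}$. The notation $\tilde O$ hides absolute constants and polylogarithmic factors in the parameters.

The users are $V=\{1,\dots,n\}$, with $n\ge2$. User $i$ has an unknown parameter $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$. Equality of parameters defines the true clusters $V_1,\dots,V_m$, and $V(i)$ is the one containing $i$.

In round $t$, user $i$ plays some $x_{i,t}\in D_{i,t}$ and observes $a_{i,t}=\theta_i^\top x_{i,t}+\epsilon_{i,t}$. Let $\mathcal F_t$ be the history through round $t$, including the clustering computed at its end. The noise $\epsilon_{i,t}$ is centered and $\sigma$-sub-Gaussian given $\mathcal F_{t-1}$, the current sets and actions, and the noises $\epsilon_{k,t}$ with $k<i$. The regret is

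$$R(T)=\sum_{t\le T}\sum_{i\in V}\max_{x\in D_{i,t}}\theta_i^\top(x-x_{i,t}).$$

We use CPM's two assumptions.

**Assumption 1.** Distinct parameters are at distance at least $\gamma\in(0,2]$.

**Assumption 2.** Given $\mathcal F_{t-1}$, each $D_{i,t}$ consists of $L$ independent copies $X_1,\dots,X_L$ of a vector $X$ with $\|X\|\le1$. The matrix $\Sigma=\mathbb E XX^\top$ has least eigenvalue $\lambda>0$.

Different users' sets may be dependent or equal. Thus both the parallel and the distributed versions of CLUB-HG are covered.

Let $\kappa\ge1$ be the least number such that, for all $z$,

$$\kappa^{-1}z^\top\Sigma z\le\mathbb E\min_l(z^\top X_l)^2\le\mathbb E\max_l(z^\top X_l)^2\le\kappa\,z^\top\Sigma z,$$

and put $\mu=\lambda/\kappa$. This adds no assumption. For numbers in $[0,1]$, the minimum is at least the product and the maximum is at most the sum, so $\kappa\le\max\{L,\lambda^{1-L}\}$. Any $x$ selected from $D_{i,t}$, by any rule, satisfies

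$$\Sigma/\kappa\preceq\mathbb E[xx^\top\mid\mathcal F_{t-1}]\preceq\kappa\Sigma.\tag{1}$$

For $A\subseteq V$, set

$$G_{A,t}=\sum_{s\le t}\sum_{i\in A}x_{i,s}x_{i,s}^\top,\qquad S_{A,t}=\sum_{s\le t}\sum_{i\in A}\epsilon_{i,s}x_{i,s}.$$

We use three published inequalities.

- **Golden–Thompson** (Golden, 1965; Thompson, 1965). For symmetric $P,Q$, we have $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$.
- **Azuma–Hoeffding** (Hoeffding, 1963). A sum of at most $T$ adapted variables in $[0,b]$ exceeds the sum of their conditional means by $s>0$ or more with probability at most $e^{-2s^2/(Tb^2)}$.
- **Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1, with samples ordered by round and then by user). Fix $A$, $\rho>0$ and $p\in(0,1)$. With probability at least $1-p$, for all $t$,

$$\|S_{A,t}\|^2_{(\rho I+G_{A,t})^{-1}}\le\sigma^2\big(\log\det(I+G_{A,t}/\rho)+2\log(1/p)\big).\tag{2}$$

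By the AM–GM inequality, $\log\det(I+P)\le d\log(1+\operatorname{tr}P/d)$ for $P\succeq0$.

## 3. Online Clustering of Bandits via Hedonic Game

CLUB-HG takes parameters $\delta\in(0,1)$ and $\Omega>0$. For a coalition $A$, define

$$M_{A,t}=I+G_{A,t},\qquad\omega_{A,t}=M_{A,t}^{-1}\sum_{s\le t}\sum_{i\in A}a_{i,s}x_{i,s},$$

$$\alpha_{A,t}=1+\sigma\sqrt{\log\det M_{A,t}+2\log(1/\delta)}.$$

We abbreviate $\omega_{\{i\},t}$ to $\omega_{i,t}$. All users start in one coalition. In round $t+1$, a member of $A$ plays an offered action that maximizes the *index*

$$\omega_{A,t}^\top x+\alpha_{A,t}\|x\|_{M_{A,t}^{-1}}.$$

For $t\le T$, we have

$$\alpha_{A,t}\le\bar\alpha_T:=1+\sigma\sqrt{d\log(1+nT/d)+2\log(1/\delta)}.$$

### 3.1. Hedonic Clustering Game

After round $t$, the coalitions are replaced by an equilibrium of a game. With $\beta_t=\sqrt{t/\log(t+1)}$, the cost of user $i$ in coalition $A$ is

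$$\sum_{k\in A}\beta_t\|\omega_{i,t}-\omega_{k,t}\|+\sum_{k\notin A}\big(\Omega-\|\omega_{i,t}-\omega_{k,t}\|\big).$$

Up to a term independent of $A$, this equals $-(1+\beta_t)u_i(A)$, where

$$u_i(A)=\sum_{k\in A\setminus\{i\}}w_{ik},\qquad w_{ik}=r_t-\|\omega_{i,t}-\omega_{k,t}\|,\qquad r_t=\frac{\Omega}{1+\beta_t}.$$

CPM use "Nash equilibrium" in two senses, and we cover both. In either sense,

$$u_i(A)\ge0\quad\text{for every member $i$ of every coalition $A$.}\tag{3}$$

- Their regret analysis (Appendix C.2) lets a user exclude or include another user. Beyond (3), we need only one consequence: no two coalitions have all their cross weights positive. Put $h=2$ in this case.
- In the unilateral sense, a user may only move to another coalition or stand alone. Put $h=n$ in this case.

A partition maximizing the total weight inside coalitions has all the properties we use, so admissible outputs always exist.

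## 4. Performance Guarantees

### 4.1. Hedonic Clustering Game

**Lemma 1.** *If $\|\omega_{i,t}-\theta_i\|\le q$ for all $i$ and $hq<r_t\le\gamma/3$, then the game returns the true partition.*

*Proof.* Write $r=r_t$. Weights inside a true cluster lie in $[r-2q,r]$ and are positive. Weights between true clusters are at most $r-\gamma+2q<-r$.

Suppose a coalition meets several true clusters. Choose a user from the least represented of these, and let $a$ be its number of representatives. This user's utility is below $(a-1)r-ar<0$, contradicting (3).

Now suppose two coalitions $A,B$, with $|A|\le|B|$, lie in one true cluster. All their cross weights are positive, which the first notion of equilibrium excludes. Under the unilateral notion, any $i\in A$ would move, since

$$u_i(B\cup\{i\})\ge|A|(r-2q)\ge|A|r-nq>(|A|-1)r\ge u_i(A).\qquad\square$$

### 4.2. Regret Analysis

Define

$$t_0=\Big\lceil\frac8\mu\log\frac{27nd}{\mu\delta}\Big\rceil,\qquad\ell_t=\log\frac{6n\log_2^2(4t)}{\delta},$$

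$$c_t=1+\sigma\sqrt{2d\log\Big(1+\frac4{d\mu}\Big)+4\ell_t},\qquad q_t=c_t\sqrt{\frac2{\mu t}}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\tau\ge t_0$ be an integer such that*

$$hq_t<r_t\le\gamma/3\qquad(\tau\le t<T).\tag{4}$$

*Then, with probability at least $1-\delta$,*

$$R(T)\le2n\tau+7\kappa\,(c_T+\bar\alpha_T)\sqrt{dmnT}.\tag{5}$$

*For every instance and every $\Omega>0$, a single finite $\tau$ satisfies (4) for all $T$.*

*Proof.* The last claim holds because $q_t=O(\sqrt{\log\log t/t})$, whereas $r_t\sim\Omega\sqrt{\log t/t}$. We prove (5) in three steps, each with failure probability at most $\delta/3$.

**Compare the Gram matrices with $\Sigma$.**

**Lemma 2.** *With probability at least $1-\delta/3$, we have $G_{A,t}\succeq\frac{|A|t}{2\kappa}\Sigma$ for all $A\subseteq V$ and all $t\ge t_0$.*

*Proof.* By additivity it suffices to treat single users. Fix $i$, and put $y_s=\sqrt\lambda\,\Sigma^{-1/2}x_{i,s}$ and $H_t=\sum_{s\le t}y_sy_s^\top$. We must show that $H_t\succeq(\mu t/2)I$.

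We have $\|y_s\|\le1$, and (1) gives $\mathbb E[y_sy_s^\top\mid\mathcal F_{s-1}]\succeq\mu I$. Since $e^{-v}\le1-5v/8$ on $[0,1]$, Golden–Thompson yields

$$\mathbb E[\operatorname{tr}e^{-H_t}\mid\mathcal F_{t-1}]\le\operatorname{tr}\Big(e^{-H_{t-1}}\,\mathbb E\big[I-\tfrac58y_ty_t^\top\mid\mathcal F_{t-1}\big]\Big)\le e^{-5\mu/8}\operatorname{tr}e^{-H_{t-1}}.$$

By Markov's inequality, $H_t$ has an eigenvalue below $\mu t/2$ with probability at most $e^{\mu t/2}\cdot de^{-5\mu t/8}=de^{-\mu t/8}$. The sum over $i$ and $t\ge t_0$ is at most $(9nd/\mu)e^{-\mu t_0/8}\le\delta/3$. $\square$

**Estimate users and clusters together.** Let $A$ range over the singletons and the true clusters, at most $2n$ sets in all. Write $\theta_A$ for the common parameter of $A$.

**Lemma 3.** *On the event of Lemma 2, outside a further event of probability at most $\delta/3$, we have $\|\omega_{A,t}-\theta_A\|_{M_{A,t}}\le c_t$ for all these $A$ and all $t\ge t_0$.*

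*Proof.* For each $A$ and each integer $k\ge0$, apply (2) with

$$\rho=\mu|A|2^{k-1},\qquad p=\frac{\delta}{6n(k+1)(k+2)}.$$

These probabilities sum to at most $\delta/3$. Given $t\ge t_0$, choose $k$ with $2^k\le t<2^{k+1}$, and drop the subscripts $A,t$.

Lemma 2 gives $G\succeq\rho I$, so $M^{-1}\preceq2(\rho I+G)^{-1}$. Also $\operatorname{tr}G/\rho\le4/\mu$ and $\log(1/p)\le\ell_t$. Hence (2) gives $\|S\|_{M^{-1}}\le c_t-1$. The claim follows from $\omega-\theta_A=M^{-1}(S-\theta_A)$ and $\|\theta_A\|_{M^{-1}}\le1$. $\square$

For singletons, Lemmas 2 and 3 give $\|\omega_{i,t}-\theta_i\|\le q_t$. By (4) and Lemma 1, rounds $\tau+1,\dots,T$ are therefore played with the true partition.

**Sum the instantaneous regrets.** Let $\tau\le t<T$ and $A=V(i)$, and put

$$Y_{i,t}=\max_{x\in D_{i,t+1}}\|x\|_{\Sigma^{-1}}.$$

By Lemma 3, Cauchy–Schwarz and Lemma 2, the index of each offered action $x$ differs from its mean payoff by at most

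$$(c_T+\bar\alpha_T)\|x\|_{M_{A,t}^{-1}}\le(c_T+\bar\alpha_T)\sqrt{\frac{2\kappa}{|A|t}}\;Y_{i,t}.$$

A maximizer of the index loses at most twice this amount. Each of the first $\tau$ rounds costs at most $2n$. Thus

$$R(T)\le2n\tau+2\sqrt{2\kappa}\,(c_T+\bar\alpha_T)\sum_{t=\tau}^{T-1}U_t,\qquad U_t=\sum_{i\in V}\frac{Y_{i,t}}{\sqrt{|V(i)|\,t}}.\tag{6}$$

The variables $U_t$ depend only on the offered sets, and we bound them without conditioning on the earlier events. Clearly $Y_{i,t}\le\lambda^{-1/2}$. Applying (1) to the action attaining $Y_{i,t}$ gives

$$\mathbb E[Y_{i,t}^2\mid\mathcal F_t]\le\operatorname{tr}(\Sigma^{-1}\kappa\Sigma)=\kappa d.$$

Moreover, $\sum_i|V(i)|^{-1/2}=\sum_j|V_j|^{1/2}\le\sqrt{mn}$. Therefore

$$\mathbb E[U_t\mid\mathcal F_t]\le\sqrt{\kappa dmn/t},\qquad0\le U_t\le\sqrt{mn/(\lambda t_0)}.$$

By Azuma–Hoeffding, except with probability $e^{-\lambda t_0/8}\le\delta/3$,

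$$\sum_{t=\tau}^{T-1}U_t\le2\sqrt{\kappa dmnT}+\tfrac14\sqrt{mnT}\le\tfrac94\sqrt{\kappa dmnT}.$$

Substituting this into (6) proves (5). $\blacksquare$

### 4.3. Discussion

CPM's Theorem 3, in the explicit form of their equation (11), involves

$$B_T=3\bar\alpha_T\sqrt{2dmnT\log(1+nT/d)}$$

and the threshold

$$\tau_0=\max\Big\{\tfrac{128}{3\delta\lambda}\log\tfrac{128}{3\delta\lambda}+3,\ \ d+\tfrac{512}{\lambda\gamma^2}\Big(1+2\log\tfrac2\delta+\sigma^2d\log\tfrac{512\sigma^2}{\lambda\gamma^2}\Big),\ \ \tfrac{4\Omega^2\log(T+1)}{\gamma^2}\Big\}.$$

It asserts that for $T>\tau_0$, with probability at least $1-\delta$, we have $R(T)\le O(n\tau_0)+B_T$. In particular,

$$R(T)=\tilde O\big(n\tau_0+\sqrt{dmnT}\,(\sigma\sqrt d+1)\big).\tag{7}$$

CPM display the first term as $n/(\lambda\gamma^2)$, suppressing its dependence on $d,\sigma,\Omega,\delta$.

Two steps of their proof need conditions that the theorem does not state.

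**(C1)** $\kappa\le2$.

Their inequality (28) is attributed to Gentile et al. (2014) and subsequent papers. Gentile et al. assume that $(z^\top X)^2$ is sub-Gaussian with variance parameter $\nu^2\le\lambda^2/(8\log4L)$ for every unit $z$. This assumption implies (C1): the expected minimum and maximum of $L$ copies then lie within $\nu\sqrt{2\log L}\le\lambda/2$ of the mean $z^\top\Sigma z\ge\lambda$.

**(C2)** For $\tau_0\le t<T$,

$$r_t\ge h\sqrt{\frac8{\lambda t}}\Big(1+\sigma\sqrt{d\log(1+t/d)+2\ell_t}\Big).$$

With $h=2$, this is the inequality CPM impose just before their equation (30), except that $\ell_t$ replaces $\log(2/\delta)$ to pay for the union bound. They propose to secure it by choosing $\delta$, which is not possible in general.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *For every instance, $\Omega$ and $\delta$, and every sufficiently large $T$, we have $R(T)\le B_T$ with probability at least $1-\delta$.*
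2. *Under (C1) and (C2), the bound (7) holds with probability at least $1-\delta$ for every $T>\tau_0$.*

*Proof.* For part 1, take $\tau$ independent of $T$. Since $c_T=O(\bar\alpha_T)$, the right side of (5) is $O(\bar\alpha_T\sqrt T)=o(B_T)$.

For part 2, take $\tau=\max\{t_0,\lceil9\tau_0/4\rceil\}$, which is $\tilde O(\tau_0)$ by (C1). For $\tau\le t<T$, we have $r_t\le\Omega\sqrt{\log(T+1)/t}\le\gamma/3$. Since $\mu\ge\lambda/2$ and $t\ge4/\mu$, the right side of (C2) exceeds $hq_t$. Thus (4) holds, and (5) gives (7). $\square$

**Theorem 2.** *Part 2 of Corollary 1 fails if either condition is deleted. More precisely, let $\delta=1/100$. For all large $T$ there are two instances with*

$$m=2,\qquad d\le3,\qquad\sigma\le1,\qquad n=\lceil T^{1/10}\rceil,\qquad\tau_0=\tilde O(T^{2/5}),$$

*one satisfying (C1) and the other (C2). In each, $R(T)\ge n\sqrt T/200$ with probability at least $1/20$.*

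The regret in these instances is at least $T^{0.6}/200$, whereas (7) would give $\tilde O(T^{0.55})$. In both, noise keeps the individual estimates too far apart for users to pool their data. Appendix A gives the proof.

**Remark 1 (Choosing $\Omega$).** We have $r_t\ge(\Omega/2)\sqrt{\log(t+1)/t}$ and $c_t=O(c_1\sqrt{\log(t+1)})$. Hence $\Omega=Chc_1/\sqrt\mu$, with a large absolute constant $C$, ensures $hq_t<r_t$ for all $t$. For $h=2$ and any $\kappa$, Theorem 1 then gives, at every horizon,

$$R(T)=\tilde O\Big(\kappa\Big[\frac{n(1+\sigma^2d)}{\lambda\gamma^2}+\sqrt{dmnT}\,(\sigma\sqrt d+1)\Big]\Big).$$

**Remark 2 (Large $\kappa$).** The factor $\kappa$ can be confined to $\tau$ if one accepts failure probability $(m+1)\delta$. Appendix B shows this by the classical optimism argument. None of the results above uses it.

## 5. Conclusion and Future Work

The regret bound for CLUB-HG follows from one matrix comparison, one confidence bound and a counting argument for the game. The published inequality holds for long horizons, while the published threshold needs conditions on both the contexts and $\Omega$. We leave open whether the factor $h=n$ for unilateral equilibria can be reduced for the particular equilibria reached by random best responses.

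## A. Proof of Theorem 2

We use only one consequence of (3): a user whose estimate is farther than $r_t$ from all the others stands alone. The examples therefore apply to both notions of equilibrium and to every tie-breaking rule. Throughout, $T$ is large.

### A.1. An Instance Satisfying (C1)

Take $d=1$, $L=2$, $\Omega=\log T$ and independent standard Gaussian noise. Let $X$ be uniform on $\{-\eta,\eta\}$, where $\eta=T^{-1/5}$. Set $\theta_n=-1$, and set $\theta_i=1/(\eta\sqrt T)$ for $i<n$. Then $\kappa=1$ and $\lambda=\eta^2$. With $\gamma=1$, we have $\tau_0=\tilde O(T^{2/5})$.

The variables $\epsilon_{i,t}x_{i,t}/\eta$ are independent standard Gaussians, however the actions are chosen. For each fixed $t$, therefore,

$$\omega_{i,t}=\frac{\eta^2t\,\theta_i+\eta\sqrt t\,Z_{i,t}}{1+\eta^2t},$$

where $Z_{1,t},\dots,Z_{n,t}$ are independent standard Gaussians. The standard deviation of $\omega_{i,t}$ is at most $1/2$. So, with probability tending to one, $\Omega$ bounds all pairwise distances up to time $T$, as CPM intend.

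Fix $i<n$ and $T/2\le t<T$. The standard deviation is now at least $1/(2\eta\sqrt T)$. The probability that another estimate lies within $r_t$ of $\omega_{i,t}$ is thus

$$O(nr_t\eta\sqrt T)=O(T^{-1/10}\log^{3/2}T)=o(1).$$

Also,

$$\mathbb P(\omega_{i,t}<0)=\mathbb P\big(Z_{i,t}<-\sqrt{t/T}\big)>0.158.$$

Hence, with probability at least $0.15$, user $i$ is alone and has a negative estimate. Conditionally on this, its next set contains both actions with probability $1/2$. Their bonuses are equal, so the user plays $-\eta$ and loses $2/\sqrt T$.

Let $F\in[0,1]$ be the fraction of these $(n-1)\lfloor T/2\rfloor$ pairs $(i,t)$ for which this happens. Since $\mathbb EF\ge0.075$, we have $\mathbb P(F\ge0.025)\ge0.05$. On that event, $R(T)\ge n\sqrt T/200$.

### A.2. An Instance Satisfying (C2)

Take $d=3$, $L=\lceil5\log T\rceil$, $\sigma=1/\log T$ and $\Omega=50h$. Let $X$ be uniform on

$$v_1=(0.9,0,0),\qquad v_2=(0,0.9,0),\qquad v_3=(0,0,1).$$

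The two cluster parameters are

$$(\tfrac12+T^{-1/2},\ \tfrac12,\ -0.6)\qquad\text{and}\qquad(\tfrac12+T^{-1/2},\ \tfrac12,\ -0.7).$$

Actions $v_1$ and $v_2$ are noiseless. Action $v_3$ has independent noise, uniform on $[-\sigma,\sigma]$.

Here $\lambda=0.27$, $\gamma=0.1$ and $\tau_0=\tilde O(h^2)=\tilde O(T^{1/5})$. All estimates have norm below $2$, so $\Omega$ bounds their distances. Condition (C2) holds because its right side is at most $6h/\sqrt t$, while $r_t\ge20h/\sqrt t$. Every exploration coefficient $\alpha$ lies in $[1,1+o(1)]$.

Except with probability $3nT(2/3)^L=o(1)$, every offered set contains all three actions. We work on this event.

**Action $v_3$ is played exactly once.** All users play it in round 1, because it is the longest action. All Gram matrices are diagonal. Write $p_1,p_2,p_3$ for the diagonal of a coalition's matrix $M$, and $\theta^{(l)}$ for the $l$-th coordinate of a parameter. For $l=1,2$, the index of $v_l$ is

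$$0.9\Big(\theta^{(l)}-\frac{\theta^{(l)}}{p_l}+\frac{\alpha}{\sqrt{p_l}}\Big)\ge0.45.\tag{8}$$

After round 1 we have $p_3\ge2$, so the index of $v_3$ is at most $(\sigma-0.6)/2+\alpha/\sqrt2<0.45$.

**All users are eventually alone.** The third coordinate of $\omega_{i,t}$ stays equal to $(\theta_i^{(3)}+\epsilon_{i,1})/2$. These first-round variables are independent, with densities at most $1/\sigma$. Put $r=\max_{T/2\le t\le T}r_t$. Two of them lie within $r$ of each other with probability at most

$$n^2r/\sigma=O(n^3T^{-1/2}\log^{3/2}T)=o(1).$$

Outside this event, every coalition formed at a time $t\ge T/2$ is a singleton.

**Each user plays $v_2$ often.** Suppose some user plays $v_2$ fewer than $T/100$ times. Just before its last play of $v_1$, it is alone, with $p_1\ge T/4$ and $p_2\le T/100$. Comparing the two indices in (8), and using $\theta^{(2)}/p_2\le\alpha/(2\sqrt{p_2})$, gives

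$$\frac1{\sqrt T}\ge\alpha\Big(\frac1{2\sqrt{p_2}}-\frac1{\sqrt{p_1}}\Big)\ge\frac3{\sqrt T},$$

a contradiction. Each play of $v_2$ costs $0.9/\sqrt T$. Hence $R(T)\ge0.009\,n\sqrt T$ with probability $1-o(1)$. $\blacksquare$

## B. Proof of Remark 2

Under the hypotheses of Theorem 1, we show that with probability at least $1-(m+1)\delta$,

$$R(T)\le2n\tau+\tfrac23B_T.$$

The argument is that of Abbasi-Yadkori et al. (2011), applied a round at a time.

Keep the events of Lemmas 2 and 3. Apply (2) to each true cluster $A$ with $\rho=1$ and $p=\delta$. Then $\|\omega_{A,t}-\theta_A\|_{M_{A,t}}\le\alpha_{A,t}$, so after round $\tau$ each index is at least the corresponding mean payoff. For $\tau\le t<T$, user $i\in A$ therefore loses at most $2\bar\alpha_T\|x_{i,t+1}\|_{M_{A,t}^{-1}}$ in round $t+1$.

By Lemma 2,

$$g_{A,t}:=\sum_{i\in A}\|x_{i,t+1}\|^2_{M_{A,t}^{-1}}\le\frac2{\mu t}\le1.$$

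Since $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$,

$$g_{A,t}\le2\log(1+g_{A,t})\le2\log\frac{\det M_{A,t+1}}{\det M_{A,t}}.$$

Summing over rounds and true clusters gives at most $2md\log(1+nT/d)$. Cauchy–Schwarz over the at most $nT$ plays completes the proof. $\square$
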